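# MINIMAL WIDTH OF RECURRENT NEURAL NETWORKS FOR NORMALIZED FINANCIAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximation bounds for recurrent neural networks (RNNs) usually spend hidden units on every lag that the target uses. We ask how many units are really needed to predict price direction from a min-max normalized window of candles, when returns follow a driftless vector autoregression of order $p$. We determine the answer up to an additive constant: the least width at which a ReLU RNN attains the Bayes risk for every such model lies between $\sqrt{2p}-2$ and $\sqrt{2p}+21$. The previous bound was $2p+2$. Normalization is what permits this saving. If a long window is not divided by its range, attaining the Bayes risk takes between $p$ and $p+2$ units. We also determine what narrower networks can do. For well-conditioned returns, and widths $m$ up to any fixed fraction of the threshold, the worst-case approximation error is $e^{-\Theta(m)}$, with constants independent of the order and the window length. The lower bound allows arbitrary real weights. Hence excess risk $\epsilon$ requires width $\Theta(\min\{\sqrt p,\log(1/\epsilon)\})$.

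## 1 INTRODUCTION

Financial forecasters often cut a price series into windows, rescale each window to $[0,1]$, and pass it to an RNN. The paper *Risk Analysis of Recurrent Neural Networks for Financial Time Series* (Anonymous, 2026), which we call the source paper, analyzes this pipeline for open-high-low-close (OHLC) data. In its model, returns follow a vector autoregression (VAR) of order $p$, and Brownian bridges (BB) supply the highs and lows.

One number organizes its approximation results. Its network stores the last $p+1$ opens and closes, which takes $2p+2$ units. At that width the 0-1 approximation error vanishes for driftless models. Below it, the bound pays for every lag that does not fit. Under binary cross-entropy (BCE), the same number appears in the rate $(m-2p-2)^{-2}$. Normalization is charged as a loss of information.

We ask where this threshold really lies, and whether normalization moves it. The pipeline gives the network two resources. Each window has the same length and is read from a zero state, so the network can keep time. Each input is bounded, so a timing signal can switch a ReLU unit fully on or fully off. With both, the network can use different entries of its recurrent matrix at different steps. A lag then costs two *weights* instead of two *units*, and almost every recurrent weight can be put to use.

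Our contributions are the following.

- **A sharp threshold.** The least width that attains the Bayes risk is $\sqrt{2p}+O(1)$. The network has $2p+O(\sqrt p)$ parameters, for a Bayes score with $2p$ coefficients.
- **The error below the threshold.** Away from the threshold the worst-case error is $e^{-\Theta(m)}$, however large $p$ is.
- **A benefit of normalization.** On long unscaled windows, the least width that attains the Bayes risk is $p+O(1)$.
- **Bounds without a memory offset.** For arbitrary drift, we remove the offset $2p+2$ and the condition $m\ge 2p+4$ from the source paper's BCE bound.

## 2 RELATED WORK

### 2.1 Memory and Width of RNNs

The closest results are Theorem 4.4 and Corollary 4.5 of the source paper. Hutter et al. (2022) likewise realize a convolution of length $L$ with $L-1$ states. For linear recurrences a cost of this order is necessary: François et al. (2025) show that $S$ states approximate a delay of $K$ steps on white noise with squared error at least $1-S/(K+1)$. Li et al. (2021), Wang et al. (2024) and Song (2026) prove other forms of the curse of memory for linear or stable networks. Our networks are nonlinear, noncontractive and tied to one window length, so those obstructions do not apply. On sequences of fixed length, Jiao et al. (2024) simulate feedforward networks by RNNs whose number of layers grows linearly with the length. We use one layer.

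### 2.2 Computation and Capacity of RNNs

Square-root savings from storing a table in the connections are known for threshold networks that simulate finite automata (Indyk, 1995; Horne & Hush, 1996). Our exact construction is in that spirit, but it handles real inputs and is optimal up to an additive constant.

Reading a bit string out of one real weight goes back to Siegelmann & Sontag (1994). Such encodings underlie capacity bounds (Koiran & Sontag, 1998) and recent approximation results for fixed recurrences (Huang et al., 2026), and we borrow the device in Prop 4.3. Our lower bound ends with the usual count of polynomial sign patterns (Warren, 1968; Goldberg & Jerrum, 1995). It first reduces the problem to a single linear region of the network, which is what yields an exponent linear in $m$.

### 2.3 Normalization and OHLC Sequences

Berthelier et al. (2026) examine the limitations of instance normalization, and Ennadir et al. (2026) study how normalization affects the expressivity of Transformers. We know of no earlier result in which normalization lowers the order of the required recurrent width. For the joint law of the close, high and low of Brownian motion, we use the classical series as stated by Meilijson (2011).

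## 3 PRELIMINARY

**Problem Settings.** We use the source paper's setting and number the candles of a window $X_j=(O_j,H_j,L_j,C_j)$, $j=1,\dots,\tau$. Throughout, $\tau\ge p+1$. The label is $Y=\mathbf 1\{C_{\tau+1}\ge C_\tau\}$. The letters $c,C$ denote positive absolute constants that may change between lines.

**Normalized Input.** Let $\underline L=\min_jL_j$ and $d=\max_jH_j-\underline L$. The network reads $\widetilde X_j=(X_j-\underline L)/d\in[0,1]^4$.

**Data-Generating Process.** The returns $r_j=(O_j-C_{j-1},\,C_j-O_j)$ form a stable stationary VAR,
$$\boldsymbol Br_j=\boldsymbol\mu+\sum_{i=1}^p\boldsymbol\Phi_ir_{j-i}+\boldsymbol\varepsilon_j,$$
with $\boldsymbol B$ invertible and i.i.d. centered nondegenerate Gaussian innovations. The high and low are the extremes of a Brownian bridge from $O_j$ to $C_j$. The bridges have a fixed positive volatility and are independent given the returns.

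Given the whole past, $Y=1$ has probability $\Phi(s/\sigma)$. Here $\Phi$ is the standard normal distribution function, $\sigma^2$ is the conditional variance of $C_{\tau+1}-C_\tau$, and
$$s=\mu_0+\sum_{j=\tau-p+1}^{\tau}\langle a_j,r_j\rangle=\mu_0+\sum_{j=\tau-p}^{\tau}\langle w_j,(O_j,C_j)\rangle. \tag{1}$$
Coefficients outside these ranges are zero. The two forms are related by $w_j=(a_j^{(1)}-a_j^{(2)},\,a_j^{(2)}-a_{j+1}^{(1)})$. Thus each entry of $a$ is a tail sum of the entries of $w$, and the entries of $w$ sum to zero. It follows that
$$s=\mu_0+d\sum_j\langle w_j,(\widetilde O_j,\widetilde C_j)\rangle. \tag{2}$$
A model is *driftless* if $\boldsymbol\mu=0$, in which case $\mu_0=0$. It is *$\kappa$-regular* if the covariance matrix of $p$ consecutive returns has condition number at most $\kappa$.

**RNN Class.** A network of width $m$ computes
$$f=v^\top h_\tau+b_o,\qquad h_j=(Wh_{j-1}+U\widetilde X_j+b_h)_+\in\mathbb R^m,\qquad h_0=0.$$
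The weights are arbitrary reals and may depend on the model and on $\tau$. The excess 0-1 risk over the full-history Bayes rule is
$$\mathcal R(f)=\mathbb E\Big[\,|2\Phi(s/\sigma)-1|\;\mathbf 1\big\{\mathbf 1\{f\ge0\}\ne\mathbf 1\{s\ge0\}\big\}\Big].$$
Its infimum over networks of width $m$ is $\epsilon^{01}_{\rm app}(m)$. We define $\epsilon^{\rm BCE}_{\rm app}(m)$ in the same way for the loss $\log(1+e^f)-Yf$.

## 4 WIDTH ANALYSIS OF RNN ON VAR-BB

We first locate the width at which the approximation error vanishes. We then study narrower networks and isolate the role of normalization.

### 4.1 The Exact Threshold

Let $m^*(p,\tau)$ be the least $m$ such that every driftless model of order $p$ admits a network of width $m$ with $\mathcal R(f)=0$.

**Prop 4.1** (Exact Filter). *Let $N\le\tau$, and let $k$ be a positive even integer with $2k^2\ge N$. Every affine function of the last $N$ opens and closes is computed exactly on $[0,1]^{4\tau}$ by a network of width $2k+16$.*

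The proof is in Appendix A.2. The network has $k$ pairs of units, one of which is active at a time. A clock of constant size moves the active pair twice through all edges of the complete directed graph on $k$ vertices. Each edge carries a $2\times2$ block of $W$, and its two visits supply four coefficients.

**Thm 4.2** (Width Threshold). *For all $p\ge1$ and $\tau\ge p+1$,*
$$\sqrt{2p}-2<m^*(p,\tau)\le\sqrt{2p}+21.$$
*The same bounds hold if we only require the infimum $\epsilon_{\rm app}^{01}(m)$ to be zero.*

*Proof.* Apply Prop 4.1 with $N=p+1$ and the least admissible $k$. Then $2k<\sqrt{2p+2}+4<\sqrt{2p}+5$. By (2), the network can output $s/d$, which has the sign of $s$. The lower bound follows from Thm 4.4(2) below. □

For a year of daily lags, $p=252$, Prop 4.1 uses 40 units and the source construction uses 506. No width below 21 works for all models.

### 4.2 Approximation Error Below the Threshold

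A narrower network can keep every lag and round the coefficients instead.

**Prop 4.3** (Rounded Filter). *Let $y_j=(\widetilde O_j,\widetilde C_j)$ for all $j$, or let $y_j=(\widetilde O_j-\widetilde C_{j-1},\widetilde C_j-\widetilde O_j)$ for all $j$, with $\widetilde C_0=0$. For every $u\in\mathbb R^{2\tau}$ and integer $b\ge1$, some network of width $8b+7$ computes $\sum_j\langle\hat u_j,y_j\rangle$ on $[0,1]^{4\tau}$, where $\hat u$ vanishes wherever $u$ does and*
$$\|\hat u-u\|_q\le48\cdot2^{-b}\|u\|_q\qquad(q=1,2).$$

The next theorem shows that, away from the threshold, no network improves on a constant number of bits of accuracy per unit. Let $\mathcal E_\kappa(m,p,\tau)$ be the supremum of $\epsilon^{01}_{\rm app}(m)$ over driftless $\kappa$-regular models of order $p$.

**Thm 4.4** (Exponential Law). *Let $\kappa\ge9$ and $\tau\ge p+1$.*

1. *For every $m\ge1$,*
$$\mathcal E_\kappa(m,p,\tau)\le200\sqrt\kappa\;2^{-m/8}.$$
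2. *For $1\le m\le\sqrt{2p}-2$,*
$$\mathcal E_\kappa(m,p,\tau)\ge\exp\Big(-\frac{Cm}{1-m^2/(2p)}\Big).$$

Prop 4.3 and part 1 are proved in Appendices A.3 and A.4, and part 2 in Appendix B. For part 2, we show that an accurate network has a linear region that nearly touches the Bayes hyperplane along a set of substantial volume. Linear programming duality then places $w$ close to the span of a few facet normals of that region. These spans are too few to approximate every $w$.

**Cor 4.5** (Width for a Given Accuracy). *Fix $\kappa\ge9$. Uniformly in $p$, $\tau\ge p+1$ and $0<\epsilon\le1/2$, the least $m\ge1$ with $\mathcal E_\kappa(m,p,\tau)\le\epsilon$ is*
$$\Theta\big(\min\{\sqrt p,\ \log(1/\epsilon)\}\big).$$

*Proof.* Thms 4.2 and 4.4(1) give the upper bound. If $m\le\sqrt p-2$, then Thm 4.4(2) gives $\epsilon\ge e^{-2Cm}$. Otherwise $m\ge\max\{1,\sqrt p-2\}\ge\sqrt p/3$. □

### 4.3 The Role of Normalization

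We now omit the division by $d$ and change nothing else.

**Thm 4.6** (Unscaled Windows). *Let $\tau\ge2p+1$. Consider any driftless model with $a^{(1)}_{\tau-p+1}\ne0$ and $a^{(2)}_\tau\ne0$. Among networks that read $X_j-\underline L$, the least width that attains $\mathcal R(f)=0$ lies between $p$ and $p+2$.*

The proof is in Appendix C. Large inputs overwhelm any clock driven by the biases, so the same state must serve $p$ different time shifts of the filter.

This separation concerns attainment of the Bayes risk. On unscaled windows, a rescaled version of Prop 4.1 is still exact on any prescribed bounded set. Its excess risk can therefore be made arbitrarily small, but no network of width below $p$ makes it zero.

### 4.4 Drift, BCE Loss and Tradeoffs

Following the source paper, put $d_0=\mathbb E\,d$, $B_s=|\mu_0|+d_0\|w\|_1$ and $\Gamma=|1-d_0/d|\,|s-\mu_0|$.

**Cor 4.7** (No Memory Offset). *For every model and every $m\ge1$,*
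$$\epsilon^{01}_{\rm app}(m)\le\sqrt{\frac2{\pi\sigma^2}}\big(CB_s2^{-m/8}+\mathbb E\Gamma\big),\qquad
\epsilon^{\rm BCE}_{\rm app}(m)\le\frac1{2\sigma^2}\Big(\frac{CB_s}m+\sqrt{\mathbb E\Gamma^2}\Big)^2.$$

The proof is in Appendix A.4. Up to a cross term, the second bound is the source paper's BCE bound with $m$ in place of $m-2p-2$.

**Network Capacity.** Width need not be divided between stored lags and the nonlinear link. In Cor 4.7, the part of the network that handles the history contributes an exponentially small error.

**Precision.** The network of Prop 4.1 has weights and states bounded by a polynomial in $\tau$ and the size of the coefficients. The network of Prop 4.3 keeps $\tau$ ternary digits in each of $2b+1$ registers. Its independence of $p$ is thus paid for in precision. The lower bounds hold whatever the norms and the precision.

## 5 CONCLUSION

On normalized windows, an RNN attains the Bayes risk of every driftless VAR-BB model almost as soon as it has as many weights as the Bayes score has coefficients. Well below that point, its worst-case error is exponentially small in the width at every order. On long windows without rescaling, exact attainment costs about one unit per lag.

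These are representation results. We ran no experiments and do not claim that training finds these networks. Our constructions are not contractive, so they do not by themselves improve norm-based estimation bounds. The best constant in the exponent, and the size of the error when $m/\sqrt{2p}\to1$ from below, remain open.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Register Programs

A *program* has a vector of registers $\zeta_j$ with an arbitrary initial value $\zeta_0$. Each coordinate of $\zeta_j$ is either a fixed affine function of $(\zeta_{j-1},\widetilde X_j)$ or the positive part of one. We call these registers *linear* and *rectified*. The output is affine in $\zeta_\tau$.

**Lemma A.1.** *On $[0,1]^{4\tau}$, a program with $R$ registers is computed by a network of width $R+1$.*

*Proof.* Choose $M$ bounding the absolute values of all registers on this compact set. Let $\iota$ be the indicator vector of the linear registers. For $j\ge1$, store $h_j=\zeta_j+M\iota$ and one further unit $e_j=1$. Since $h_0=0$ and $e_0=0$,
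$$\zeta_j=h_j-Me_j\iota+(1-e_j)\zeta_0\qquad\text{for all }j\ge0.$$
Substitute this affine expression in the updates. The shifted linear registers are nonnegative, so the ReLU leaves them unchanged. □

### A.2 Proof of Prop 4.1

Shift time so that the last $N$ steps are $n=1,\dots,N$ and earlier steps have $n\le0$. Write $y_n\in[0,1]^2$ for the open and close. It suffices to compute $\sum_{n=1}^N w_n^\top y_n$ up to an additive constant, for arbitrary $w_n\in\mathbb R^2$. Set $w_n=0$ for other $n$.

**The walk.** For $i\in\mathbb Z$, define
$$A_{2i}=i,\qquad A_{2i+1}=i+\lfloor i/k\rfloor+1,$$
and read these integers as vertices in $\mathbb Z_k$. Step $n$ uses the edge $(A_{n-1},A_n)$. Lap 1 consists of steps $1,\dots,k^2$, and lap 2 of steps $k^2+1,\dots,2k^2$. Let $\lambda(n)$ be the lap of step $n$.

Each lap uses every ordered pair of vertices exactly once. To see this, fix $t=\lfloor i/k\rfloor$. The $k$ steps $2i+1$ use all edges with increment $t+1$, and the $k$ steps $2i+2$ use all edges with increment $-t$. These increments cover $\mathbb Z_k$ once for $0\le t<k/2$, and once more for $k/2\le t<k$.

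**The clock.** Put
$$\theta_{2i}=i,\qquad\theta_{2i+1}=i+\frac12+\frac{i+1/2}k,\qquad\omega_n=e^{2\pi\mathrm i\theta_n/k}.$$
Then $|\theta_n-A_n|\le\frac12-\frac1{2k}$. The even and odd subsequences of $\omega_n$ are geometric, say with ratios $\varrho_0$ and $\varrho_1$. Hence
$$\omega_{n+4}=(\varrho_0+\varrho_1)\omega_{n+2}-\varrho_0\varrho_1\omega_n,$$
and eight linear registers supply $\omega_n$ to the updates at step $n$.

For $\alpha\in\mathbb Z_k$, the number $\cos(2\pi(\theta_n-\alpha)/k)-\cos(\pi/k)$ is a real affine function of $\omega_n$. It is at least $ck^{-3}$ if $\alpha=A_n$, and at most $-ck^{-3}$ otherwise. Rescaling gives signals $g_n^\alpha$ with
$$g_n^{A_n}\ge2,\qquad g_n^\alpha\le-2\quad(\alpha\ne A_n),\qquad|g_n^\alpha|\le G=O(k^3).$$

**The active pair.** Give each vertex two rectified registers, initially zero:
$$z_n^\alpha=\Big(y_n+g_n^\alpha\mathbf 1+\sum_{\alpha'}E^{\alpha\alpha'}z_{n-1}^{\alpha'}\Big)_+.$$
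Suppose that each $2\times2$ matrix $E^{\alpha\alpha'}$ has $\ell_\infty$ operator norm at most $1/(G+2)$. By induction, only $z_n^{A_n}$ is nonzero, and its entries are at most $G+2$. Indeed, the last sum then has norm at most 1, so the active preactivations lie in $[1,G+2]$ and the others are at most 0.

Set $z_n=\sum_\alpha z_n^\alpha$ and $E_n=E^{A_nA_{n-1}}$. We obtain
$$z_n-y_n=g_n^{A_n}\mathbf 1+E_nz_{n-1}\in[1,G+1]^2. \tag{3}$$

**The coefficients.** Let $\mathbf e_1,\mathbf e_2$ be the standard basis. For a small $\delta>0$, impose
$$(\mathbf e_{\lambda(n)}+\delta w_n)^\top E_n=\delta w_{n-1}^\top,\qquad1\le n\le2k^2. \tag{4}$$
Each matrix occurs in exactly two equations, one from each lap. Stacked, they read $(I+O(\delta))E^{\alpha\alpha'}=O(\delta)$. For $\delta=c/(G(1+\|w\|_\infty))$ they have a solution satisfying the norm bound.

Multiply (3) by $(\mathbf e_{\lambda(n)}+\delta w_n)^\top$, use (4), and sum over $n=1,\dots,N$. The terms $w_n^\top z_n$ telescope and $w_0=0$, so
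$$\sum_{n=1}^N\mathbf e_{\lambda(n)}^\top(z_n-y_n)+\delta w_N^\top z_N=\delta\sum_{n=1}^Nw_n^\top y_n+\text{const}. \tag{5}$$
The constant does not depend on the input.

**The readout.** Two linear registers hold $y_n$, initially zero, and two hold $n$ and $n^2$. For $\lambda=1,2$, choose a quadratic $q_\lambda$ that is nonnegative on lap $\lambda$ and at most $-(G+1)$ at all other integers. Add three registers, initially zero:
$$F_n^\lambda=\big(\mathbf e_\lambda^\top(z_{n-1}-y_{n-1})+q_\lambda(n-1)\big)_+,\qquad S_n=S_{n-1}+F_{n-1}^1+F_{n-1}^2.$$
By (3), $S_N+F_N^1+F_N^2$ equals the first $N-1$ summands on the left of (5), plus a constant. The remaining terms are linear in $z_N$ and $y_N$. So the target is affine in the final registers.

There are $2k+8+4+3=2k+15$ registers, and Lemma A.1 completes the proof. □

### A.3 Proof of Prop 4.3

**Bit sequences.** Given fixed bits $\chi_1,\dots,\chi_\tau$, followed by zeros, put $\xi_j=\sum_{i\ge0}2\chi_{j+i}3^{-i-1}$. Then $\xi_j\in[0,\frac13]\cup[\frac23,1]$, and
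$$\chi_j=(3\xi_j-1)_+-(3\xi_j-2)_+,\qquad\xi_{j+1}=3\xi_j-2\chi_j.$$
Three registers that hold $\xi_j$ and these two positive parts at time $j-1$ therefore supply $\chi_j$ at step $j$. One more register multiplies a bounded quantity by the bit, because
$$\chi z=(z+M(2\chi-1))_+-M\chi\qquad(|z|\le M). \tag{6}$$

**Rounding.** Assume $u\ne0$. Let $\bar t_j=\max_i2^{-|i-j|}\|u_i\|_\infty$. Let $t_j$ be the least number $2^n\ge\bar t_j$ with $n$ an integer of the same parity as $j$. Then $t_j<4\bar t_j$.

Neighboring values of $\bar t_j$ differ by a factor of at most 2. Minimality therefore gives $t_j\le2t_{j-1}$ and $t_{j-1}\le2t_j$. By parity, $t_{j-1}/t_j=\frac12+\frac32\chi_j^0$ for a bit $\chi_j^0$. Set $\chi_1^0=0$.

Round each entry of $u_j/t_j\in[-1,1]^2$ to the nearest number of the form $-\chi^1+\sum_{i=2}^b2^{1-i}\chi^i$, with bits $\chi^i$. Multiply by $t_j$ to obtain $\hat u_j$. Zeros are preserved, and each entry changes by at most $2^{1-b}t_j$. Since $\sum_j\bar t_j^{\,q}\le3\|u\|_q^q$,
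$$\|\hat u-u\|_q\le8\cdot6^{1/q}\,2^{-b}\|u\|_q.$$

**Evaluation.** The scaled sums $S_j=t_j^{-1}\sum_{i\le j}\langle\hat u_i,y_i\rangle$ satisfy $S_0=0$ and
$$S_j=\tfrac12S_{j-1}+\tfrac32\chi_j^0S_{j-1}+\langle\hat u_j/t_j,y_j\rangle.$$
The right side is $\frac12S_{j-1}$ plus a fixed linear combination of $2b+1$ products of a bit with a bounded quantity. Each product takes four registers. One linear register collects $\frac12S_{j-1}$ and the corrections $-M\chi$ from (6), and another holds the previous close.

By induction, $S_j$ is a fixed linear function of these $8b+6$ registers. Output $t_\tau S_\tau$ and apply Lemma A.1. □

### A.4 Proofs of Thm 4.4(1) and Cor 4.7

*Thm 4.4(1).* The claim is trivial if $m<15$ or $a=0$. Otherwise apply Prop 4.3 to the returns, with $u=a$ and $b=\lfloor(m-7)/8\rfloor$. The output has the sign of $\hat s=\sum_j\langle\hat a_j,r_j\rangle$. By regularity,
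$$\frac{\|s-\hat s\|_{L^2}}{\|s\|_{L^2}}\le48\sqrt\kappa\,2^{-b}\le200\sqrt\kappa\,2^{-m/8}.$$
We may assume that the ratio is below 1. Then the centered jointly Gaussian variables $s$ and $\hat s$ make an angle $\vartheta<\pi/2$ in $L^2$. Their signs differ with probability $\vartheta/\pi\le\sin\vartheta$, and $\sin\vartheta$ is at most the ratio. This probability bounds $\mathcal R(f)$. □

*Cor 4.7.* Let $\tilde s=\mu_0+d_0\sum_j\langle w_j,(\widetilde O_j,\widetilde C_j)\rangle$. Then $|\tilde s|\le B_s$ and $|s-\tilde s|=\Gamma$. Let $\psi(x)=\operatorname{logit}\Phi(x/\sigma)$. For any score $s'$, we use two facts.

- The excess 0-1 risk of $s'$ is at most $\sqrt{2/(\pi\sigma^2)}\,\mathbb E|s-s'|$. As in the source paper, this holds because $|s|\le|s-s'|$ when the signs differ.
- The excess BCE risk of $\psi(s')$ is at most $\mathbb E(s-s')^2/(2\sigma^2)$. This is the data-processing inequality for the signs of $N(s,\sigma^2)$ and $N(s',\sigma^2)$.

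For $m<32$ or $B_s=0$, take $s'=0$. Otherwise, Prop 4.3 with $u=d_0w$ and $q=1$ gives the 0-1 bound.

For BCE, apply Prop 4.3 to the first $\tau-1$ candles with $b=\lfloor m/16\rfloor$. This gives a score $\hat s$, affine in $(h_{\tau-1},\widetilde X_\tau)$, with $|\hat s-\tilde s|\le48\cdot2^{-b}B_s$. At least $m/4$ units remain. Use them to evaluate at $\hat s$ the linear interpolant of $\psi$ on equally spaced knots in $[-B_s,B_s]$, extended by constants.

Since $\psi$ is increasing, the output equals $\psi(s')$ for some $s'$ in the same knot interval as the projection of $\hat s$ onto $[-B_s,B_s]$. Thus $|s'-s|\le CB_s/m+\Gamma$, and Minkowski's inequality gives the bound. □

## B PROOF OF THM 4.4(2)

Assume $1\le m\le\sqrt{2p}-2$, so that $p\ge5$. Put $n=2p+2$ and $Q=[-1,1]^n$, and let $\nu$ be the uniform probability on $Q$.

### B.1 A Family of Models

Let $\mathcal A\subset\mathbb R^{2p}$ be the cube in which $a_\tau^{(1)}\in[\frac14,\frac14+\frac1{8p}]$ and all other entries lie in $[0,\frac1{8p}]$. For $a\in\mathcal A$, take i.i.d. standard normal bodies $r_j^{(2)}$, bridges of unit volatility, and gaps
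$$r_{j+1}^{(1)}=\sum_{i=0}^{p-1}\langle a_{\tau-i},r_{j-i}\rangle+\varepsilon_{j+1},$$
with independent standard normal $\varepsilon_j$.

The lag operator has norm at most $\|a\|_1\le\frac12$. So the model is stable, and the covariance eigenvalues of its returns lie in $[\frac49,4]$. It is driftless and 9-regular. Its score is (1), with $\sigma^2=2$ and $\frac1{16}\le\operatorname{Var}s\le1$.

Call a window *wrong* if $\mathbf 1\{f\ge0\}\ne\mathbf 1\{s\ge0\}$. For a window $x$ and $z\in Q$, let $x+\rho z$ be the window obtained by adding $\rho z$ to the last $p+1$ opens and closes. Highs and lows are untouched, so $\underline L$ and $d$ do not change.

**Lemma B.1** (Localization). *There is $\rho=cp^{-11}$ with the following property. If $a\in\mathcal A$ and $\mathcal R(f)\le\epsilon\le1$, then some window $x$ satisfies $|s(x)|\le\rho/16$ and*
$$\nu\{z:x+\rho z\text{ is wrong}\}\le\beta:=Cp^{11}\sqrt\epsilon.$$

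*Proof.* Splitting at $|s|=\sqrt\epsilon$ gives $\mathbb P(\text{wrong})\le C\sqrt\epsilon$.

Let $\varphi$ be the standard normal density. Given the earlier history, the last $p+1$ candles have density
$$\prod_{j=\tau-p}^{\tau}\varphi(\varepsilon_j)\,\mathsf q(C_j-O_j,H_j-O_j,L_j-O_j), \tag{7}$$
where $\mathsf q$ is the density of the endpoint, maximum and minimum of standard Brownian motion on $[0,1]$. On the domain $u_3<\min(0,u_1)$, $u_2>\max(0,u_1)$, it is given by (Meilijson, 2011, Eq. 14)
$$\mathsf q(u)=-\partial_{u_2}\partial_{u_3}\sum_{i\in\mathbb Z}\big[\varphi(u_1-2iR)-\varphi(u_1-2u_3-2iR)\big],\qquad R=u_2-u_3. \tag{8}$$
Both arguments have absolute value at least $2(|i|-1)R$. For $0<\eta\le1$ and $R\ge\eta$, termwise differentiation therefore gives
$$\|\nabla\mathsf q\|\le C\sum_{i\ge0}(1+i)^3e^{-i^2\eta^2}\le C\eta^{-4}.$$

Call a candle *good* if $\mathsf q\ge\eta$ and both wicks are at least $\eta$. The wicks are $H-\max(O,C)$ and $\min(O,C)-L$. Each is the minimum of two half-normal variables, so it is below $\eta$ with probability at most $C\eta$. Splitting at $\|u\|_\infty=\eta^{-1/6}$ gives $\mathbb P(\mathsf q<\eta)\le C\sqrt\eta$.

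Take $\eta=c_1p^{-2}$ with $c_1$ small. Let $\mathcal G$ be the event that the last $p+1$ candles are good, their innovations satisfy $|\varepsilon_j|\le1/\eta$, and $|s|\le\rho/16$.

Write $s=a_\tau^{(1)}\varepsilon_\tau+s'$. With probability at least $\frac12$, all conditions not involving $\varepsilon_\tau$ hold and $|s'|\le2$. The innovation $\varepsilon_\tau$ is independent of the variables in this event. Given them, $|s|\le\rho/16$ has probability at least $c\rho$ and implies $|\varepsilon_\tau|\le9$. Hence $\mathbb P(\mathcal G)\ge c\rho$.

Take $\rho=c_2\eta^5/p$ with $c_2$ small. On $\mathcal G$, adding $\rho z$ keeps the wicks positive. It moves each $\varepsilon_j$, and the argument of each factor $\mathsf q$, by at most $3\rho$. Each factor of (7) is then multiplied by at least $1-C\rho\eta^{-5}$, and the product by at least $\frac12$. For every $z\in Q$, a change of variables gives
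$$\mathbb P(\mathcal G,\ X+\rho z\text{ is wrong})\le2\,\mathbb P(\text{wrong}).$$
Average over $z$ and divide by $\mathbb P(\mathcal G)$. □

### B.2 From Accuracy to Facet Normals

**Lemma B.2** (Thin Caps). *Let $P\subseteq Q$ be a polytope given by finitely many affine inequalities. Let $\ell$ be an affine function with gradient $w\neq0$, and let $u,V>0$. Suppose that $S=P\cap\{\ell\le u\}$ satisfies*
$$\nu(S)\ge V,\qquad\nu(P\cap\{\ell\le0\})\le\tfrac12\nu(S).$$
*Then, for each $k\ge1$, $w$ is within Euclidean distance $n^3uV^{-1/(k+1)}$ of the span of at most $k$ gradients of the defining inequalities.*

*Proof.* Let $z_0$ minimize $\ell$ on $P$, and put $t=u-\ell(z_0)$. If $t>u$, the homothety with center $z_0$ and ratio $1-u/t$ maps $S$ into $P\cap\{\ell\le0\}$. Thus $1-nu/t\le(1-u/t)^n\le\frac12$. In every case, $t\le2nu$.

By linear programming duality and Carathéodory's theorem, $w=\sum_{i=1}^ng_i$, where each $g_i$ is a nonnegative multiple of the inward gradient of an inequality that is tight at $z_0$. The numbers $\langle g_i,z-z_0\rangle$ are nonnegative on $P$ and sum to $\ell(z)-\ell(z_0)$. Each therefore lies in $[0,t]$ on $S$.

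Set $\delta=n^2uV^{-1/(k+1)}$. As long as possible, select a vector $g_i$ at distance more than $\delta$ from the span of those already selected.

Suppose that $k+1$ vectors are selected. Their Gram determinant exceeds $\delta^{2(k+1)}$. By Cauchy–Binet, the matrix with these rows has a maximal minor of absolute value above $(\delta/\sqrt n)^{k+1}$. Integrating first over the corresponding coordinates gives
$$\nu(S)<\Big(\frac{\sqrt n\,t}{2\delta}\Big)^{k+1}\le V,$$
a contradiction. So at most $k$ vectors are selected. Every $g_i$ is within $\delta$ of their span, and $w$ is within $n\delta$. □

We apply this at the window $x$ of Lemma B.1. Put $\ell(z)=s(x)/\rho+\langle w,z\rangle$, so that $s(x+\rho z)=\rho\ell(z)$ and $|\ell(0)|\le\frac1{16}$.

Two entries of $w$ have absolute value in $[\frac15,\frac13]$. Under $\nu$, their joint contribution to $\langle w,z\rangle$ has density at least $c$ on $[-\frac14,\frac14]$. The other entries have absolute value at most $1/(8p)$. Their contribution has variance at most $1/(96p)$, so it lies in $[-\frac18,\frac18]$ with probability at least $\frac12$. Consequently, for an absolute $c_0>0$,
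$$\nu(0\le\ell\le u)\ge c_0u\qquad(0<u\le\tfrac1{16}). \tag{9}$$

As $z$ varies, the state before step $\tau-p$ is constant and the later inputs are affine in $z$. The last $p+1$ steps have at most $K=2^{m(p+1)}$ activation patterns. For each pattern $\pi$, consider the set of $z\in Q$ with pattern $\pi$ and $f\ge0$. Discard it if it is null, and otherwise let $P_\pi$ be its closure. This is a polytope defined by $m(p+1)+1+2n\le Cp^2$ inequalities.

Take $u=5\beta/c_0$, and assume that $\beta\le1$ and $u\le\frac1{16}$. By (9) and Lemma B.1,
$$\sum_\pi\nu(P_\pi\cap\{\ell\le u\})\ge4\beta,\qquad\sum_\pi\nu(P_\pi\cap\{\ell\le0\})\le\beta.$$
Hence some $\pi$ satisfies
$$\nu(P_\pi\cap\{\ell\le u\})-2\nu(P_\pi\cap\{\ell\le0\})\ge\beta/K.$$
Lemma B.2, with $V=\beta/K$, shows that $w$ is within
$$Cn^3\beta^{1/2}K^{1/k} \tag{10}$$
of the span of $k$ of the gradients that define $P_\pi$.

### B.3 Counting

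Let $\gamma=2p-m^2-3m$ and $k=\lfloor\gamma/2\rfloor$. From $(m+2)^2\le2p$ we get
$$\gamma\ge5,\qquad k\ge\gamma/3,\qquad\gamma\ge(2p-m^2)/4.$$

Fix a pattern and one of its inequalities. Up to a scalar, its gradient is either a coordinate vector or a fixed vector of polynomials of degree at most $p+2$. The variables are the entries of $W$, of $v$, and of the two columns of $U$ that read the open and close. There are $m^2+3m$ of them. The biases and the window $x$ do not enter.

Treat the $k$ coefficients of a linear combination as further variables, and recover $a$ from $w$ by tail sums. Set
$$\Delta=Cp^9\epsilon^{1/4}K^{1/k},\qquad D=m^2+3m+k\le2p-\gamma/2.$$
For $C$ large, $\Delta\le1$ implies the assumptions on $\beta$ and $u$ made above. Then (10) gives the following statement. There is a family of at most $K(Cp^2)^k$ polynomial maps $\mathbb R^D\to\mathbb R^{2p}$, of degree at most $p+3$ and depending only on $m$ and $p$, such that every $a\in\mathcal A$ that admits $\mathcal R(f)\le\epsilon$ is within $\ell_\infty$ distance $\Delta$ of one of their images.

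We use Warren's bound in the form given by Goldberg & Jerrum (1995): *$M\ge D$ real polynomials of degree at most $t$ in $D$ variables take at most $(8etM/D)^D$ sign vectors in $\{-,0,+\}^M$.*

For each map, compare every coordinate with every multiple of $\Delta$ in $[-3,3]$. This uses between $2p$ and $14p/\Delta$ polynomials. Points of $[-2,2]^{2p}$ with the same sign vector lie in one cube of side $\Delta$. So the points of $\mathcal A$ within $\Delta$ of the image are covered by $(Cp^2/\Delta)^D$ cubes of side $3\Delta$.

The cube $\mathcal A$ has side $1/(8p)$. The fraction of it that admits $\mathcal R(f)\le\epsilon$ is therefore at most
$$K(Cp^2)^{k+D}(24p)^{2p}\Delta^{2p-D}\le Kp^{Cp}\Delta^{\gamma/2}.$$
Now $\log K\le2mp$, $k\ge\gamma/3$ and $p/\gamma\ge\frac12$. So $\Delta\le1$ and the fraction is at most $\frac12$ once
$$\log(1/\epsilon)\ge C(m+\log p)\,p/\gamma.$$
Since $p/\gamma\le2/(1-m^2/(2p))$, at least half of the models in $\mathcal A$ satisfy
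$$\epsilon^{01}_{\rm app}(m)\ge\exp\Big(-\frac{C(m+\log p)}{1-m^2/(2p)}\Big). \tag{11}$$

If $p\le5m^2$, then $\log p\le Cm$ and the theorem follows. Otherwise apply (11) at order $p'=5m^2$, which satisfies $m\le\sqrt{2p'}-2$. This gives a model with error at least $e^{-Cm}$. Padded with zero coefficients, it is a driftless 9-regular model of order $p$. □

## C PROOF OF THM 4.6

In this section, candle coordinates refer to the shifted window $X-\underline L$. The hypotheses say that $w_{\tau-p}\ne0$ and $w_\tau^{(2)}\ne0$.

**Upper bound.** Starting from zero, define
$$z_j^i=z_{j-1}^{i+1}+\langle w_{\tau-i},(O_j,C_j)\rangle\quad(0\le i\le p),\qquad z_j^{p+1}=0,\qquad T_j=T_{j-1}+O_j+C_j.$$
Then $z_\tau^0=s$. The inputs are nonnegative, so $|z_j^i|\le\|w\|_\infty T_j$. The $p+2$ quantities $T_j$ and $z_j^i+\|w\|_\infty T_j$ are nonnegative and obey a linear recursion. They form the hidden state of the required network.

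**Lower bound.** Let $f$ have width $m$ and $\mathcal R(f)=0$. Let $\mathcal S$ be the convex cone of windows with $L_1=0$ and $0\le L_j\le O_j,C_j\le H_j$ for all $j$.

The density (8) is analytic and not identically zero on its connected domain, so it is positive almost everywhere. The shifted window therefore has an almost everywhere positive density on $\mathcal S$. Hence $\mathbf 1\{f\ge0\}=\mathbf 1\{s\ge0\}$ almost everywhere on $\mathcal S$.

*Step 1: the boundary satisfies one of finitely many equations.* Fix $j\in\{\tau-p,\dots,\tau-1\}$. The output is a piecewise affine function of $(h_j,x',C_\tau)$, where $x'$ collects the other inputs after time $j$. Its sign is constant on each face of some finite hyperplane arrangement. When only $C_\tau$ varies, the sign can thus change only where one of finitely many affine equations holds:
$$C_\tau=\ell_i(h_j,x'). \tag{12}$$

On almost every such line that crosses $\{s=0\}$ in the relative interior of $\mathcal S$, the classifier changes at the crossing. So one of the equations (12) holds there. This is a closed condition on the window. The hyperplane $\{s=0\}$ meets the relative interior of $\mathcal S$, for instance where all opens and closes are equal. By convexity, the condition holds on all of $\mathcal S\cap\{s=0\}$.

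*Step 2: large inputs erase the clock.* Let $x^\circ=(1,2,\frac12,1)$, and let $\xi\in\mathbb R^{4p}$ range over a small neighborhood of $(x^\circ,\dots,x^\circ)$. Form a window $x(\xi)$ from $j-p\ge1$ zero candles, then the block $\xi$, then $\tau-j$ copies of $x^\circ$. Adjust its last close so that $s=0$. This close is near 1, because the entries of $w$ sum to zero, and it equals
$$C_\tau(\xi)=\text{const}-\Lambda_j(\xi)/w_\tau^{(2)},\qquad\Lambda_j(\xi)=\sum_{i=1}^p\langle w_{j-p+i},(O_i(\xi),C_i(\xi))\rangle.$$
For every $R>0$, the window $Rx(\xi)$ lies in $\mathcal S\cap\{s=0\}$.

Let $h^\circ(\xi)$ be the state reached from zero by reading $\xi$ with the biases removed. Without biases, zero candles leave the zero state unchanged. By homogeneity and continuity of the ReLU,
$$h_j(Rx(\xi))/R\longrightarrow h^\circ(\xi)\qquad(R\to\infty),$$
and the limit does not depend on $j$. Choose one open set $\Omega$ of blocks, common to all $j$, on which $h^\circ(\xi)=J\xi$ for a matrix $J$ with $m$ rows.

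*Step 3: rank.* For each $\xi\in\Omega$, one of the equations (12) holds along a sequence $R\to\infty$. Dividing by $R$ gives $C_\tau(\xi)=\ell_i^{\rm lin}(J\xi,x')$, where $\ell_i^{\rm lin}$ is the linear part of $\ell_i$ and $x'$ does not depend on $\xi$.

Finitely many proper affine subspaces cannot cover $\Omega$, so one of these equations holds identically. Therefore $\Lambda_j$ lies in the row space of $J$.

The first nonzero block of $\Lambda_j$ is $w_{\tau-p}$, in position $\tau-j$. These positions are distinct for the $p$ values of $j$, so the forms $\Lambda_j$ are linearly independent. Hence $m\ge\operatorname{rank}J\ge p$. □
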